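# Sensitivity Analysis for Optimal Control in the Leading Coefficient of Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

We study parametric optimal control problems in which the control is the scalar, time independent diffusion coefficient of a semilinear parabolic Dirichlet problem on a $C^2$ domain. The control is subject to pointwise bounds, and none of its derivatives is bounded or penalized, so the optimality system has no smoothing property. It is shown, in every space dimension, that a Hölder continuous stationary point satisfying the standard coercivity condition persists under small perturbations as a locally unique, Hölder continuous local solution. This solution is a Lipschitz continuous and Bouligand differentiable function of the parameter in $L^s$, for some $s>2$. If the reference control is also a global solution with quadratic growth in $L^2$, then all nearby problems have unique global solutions. For each $s>2$, an example shows that Lipschitz stability in $L^s$ can fail.

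*Keywords:* Parametric optimal control, control in coefficients, two-norm discrepancy, Bouligand differentiability, De Giorgi's theorem

*2020 Mathematics Subject Classification:* 49K40, 49K20, 49N60, 49J20

## 1. Introduction

Sensitivity analysis asks whether a solution of an optimization problem survives a perturbation of the data, and how it then depends on the data. For control constrained semilinear parabolic problems, an answer was given by Malanowski and Tröltzsch [22] and by Malanowski [21]. Under a coercivity condition, local solutions persist, are Lipschitz continuous in $L^\infty$, and are differentiable in $L^s$, $s<\infty$, in the following sense.

**Definition 1.1.** Let $f$ map an open subset of a normed space $H$ into a normed space $X$. We call $f$ *Bouligand differentiable* (B-differentiable) at $h_0$ if $f(h_0+g)=f(h_0)+f'(g)+o(\|g\|_H)$ for some positively homogeneous map $f':H\to X$. ◊

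The main obstacle to such results is the *two-norm discrepancy*: the problem is smooth in $L^\infty$, but coercive only in $L^2$. In [21, 22] the control enters a lower order term. The state and the adjoint state are then more regular than the control, and this improves an $L^2$ estimate to an $L^\infty$ estimate [27]. After that, the implicit function theorems of Robinson [25] and Dontchev [10] apply. The later stability theory for parabolic problems, surveyed in [15], also concerns controls in lower order terms. The abstract differentiability theory of [9] starts from a Lipschitz continuous solution map, whose existence must be known in advance.

We consider the basic problem in which this mechanism is absent. The control is the coefficient $u=u(x)$ in
$$y_t-\operatorname{div}(u\nabla y)+a(x,t,y,h)=0,$$
as in optimal design and in coefficient identification. The optimality condition contains $\nabla y\cdot\nabla p$, where $p$ is the adjoint state, and this product is no more regular than $u$. Even solvability of the perturbed problems is in doubt, because minimizing sequences may oscillate, as in Murat's examples [24].

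Existence for coefficient control is usually obtained by relaxation, by compactness assumptions on the controls (see e.g. [8]), or for generic data [2]. For unrelaxed elliptic problems, necessary optimality conditions are derived in [19, 28], and the control-to-state map is studied in [1]. Regularity of optimal designs is known for self-adjoint problems such as compliance minimization [7]. We are not aware of a counterpart of [21, 22] for control in the leading coefficient under pointwise constraints alone.

Our principal result, Theorem 5.1, is such a counterpart. We assume that the reference control is Hölder continuous and satisfies the coercivity condition of [21]. Neither strict complementarity nor a large regularization parameter is required. Every nearby problem then has a locally unique local solution. It is Hölder continuous in $x$, and it is Lipschitz continuous and B-differentiable with respect to the parameter in $L^s$, for some $s>2$. Theorem 6.1 adds that global optimality with quadratic growth persists, so small perturbations of such a problem cannot produce microstructure. In Section 7 we show that coercivity is necessary for uniform quadratic growth under linear perturbations of the cost, and that no exponent $s>2$ serves for all problems. In particular, the $L^\infty$ Lipschitz estimate on which [21] rests is false here.

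The substitute for smoothing is an elliptic equation hidden in the optimality system. The principal symbol of the second variation is a quotient of two quadratic forms, $M\xi\cdot\xi/|\xi|^2$, and coercivity forces $M$ to be positive definite. Write the control as a projection $\eta(w)$ of a switching function $w$. On small scales, the optimality condition becomes the scalar equation
$$\operatorname{div}(M\nabla\eta(w))+\Delta(w-\eta(w))=0,\tag{1.1}$$
to which De Giorgi's theorem applies, whatever the shape of the active set.

Equations of type (1.1), and the use of De Giorgi's theorem for them, are known from the Bellman equation with two operators [5, 6]. We reach (1.1) by Simon's scaling method [26]. Contraction in a weak norm on a set bounded in a stronger norm was used for state constrained ODE problems in [11, 20]. Our reduction to (1.1) needs a scalar, time independent control. We make no claim for matrix valued or time dependent coefficients.

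## 2. Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ or $L^s(Q)$, and $(v,w)=\int_\Omega vw\,dx$. The norm of $C^\alpha(\overline\Omega)$ or $C^{\alpha,\alpha/2}(\overline Q)$ is $|\cdot|_\alpha$, and $[\cdot]_\alpha$ is the corresponding seminorm. We put $W^s=L^s(0,T;W^{1,s}_0(\Omega))$.

Let $G$ be an open ball with center $h_0$ in a Banach space $H$, whose norm is denoted by $\|\cdot\|$. For $h\in G$ consider the problem

**(P$_h$)** Minimize
$$\mathcal J_h(u)=\int_Q\psi(x,t,y,h)\,dxdt+\int_\Omega\varphi(x,u,h)\,dx$$
subject to
$$y_t-\operatorname{div}(u\nabla y)+a(x,t,y,h)=0\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=0,\tag{2.1}$$
$$u\in\mathcal U:=\{u\in L^\infty(\Omega)\mid m_1\le u\le m_2\}.$$

We fix $\beta\in(0,1)$ and assume:

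**(A1)** $\Gamma$ is of class $C^2$. The bounds $m_1,m_2$ belong to $C^\beta(\overline\Omega)$, and $0<m_1<m_2$ on $\overline\Omega$.

**(A2)** The functions $a$ and $\psi$ are measurable in $(x,t)$ and of class $C^3$ in $(y,h)$. For each $K$, they and these derivatives are bounded on $Q\times[-K,K]\times G$. Moreover, $D_ya$ is bounded from below.

**(A3)** The function $\varphi$ is of class $C^3$ in $(u,h)$. For each $K$, it and these derivatives are bounded and $\beta$-Hölder continuous in $x$, uniformly for $|u|\le K$ and $h\in G$.

We need three classical estimates for the linear problem
$$z_t-\operatorname{div}(u\nabla z)+cz=f+\operatorname{div}\Phi\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=0.\tag{2.2}$$
They are the parabolic form of Meyers' estimate [23], [4, Ch. 2], the maximum estimate [17, Ch. III, §7], and the Schauder estimate for equations in divergence form [18, Ch. VI]. By time reversal, they also hold for backward equations.

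**Theorem 2.1.** *Assume* (A1). *There is $\bar s>2$, with conjugate exponent $\bar s'$, such that for $u\in\mathcal U$ and $\|c\|_\infty\le K$ the weak solution of (2.2) satisfies:*

(i) $\|z\|_{W^s}\le C(\|f\|_s+\|\Phi\|_s)$ *for* $s\in[\bar s',\bar s]$;

(ii) $\|z\|_\infty\le C(\|f\|_q+\|\Phi\|_q)$ *for a fixed* $q\in(N+2,\infty)$;

(iii) $|z|_\alpha+|\nabla z|_\alpha\le C(\|f\|_\infty+|\Phi|_\alpha)$ *if $0<\alpha<1$ and* $|u|_\alpha\le K$.

*The constants depend on $u$ and $c$ only through $K$.* ◊

By monotonicity and the maximum principle, (2.1) has a unique bounded weak solution. Put $\mathcal H(x,t,y,p,h)=\psi-p\,a$, and define the adjoint state by
$$-p_t-\operatorname{div}(u\nabla p)=D_y\mathcal H(y,p,h)\ \text{ in }Q,\qquad p=0\ \text{ on }\Sigma,\qquad p(T)=0.\tag{2.3}$$
Both $y$ and $p$ are bounded in $L^\infty(Q)\cap W^2$, uniformly on $\mathcal U\times G$.

Let $(y,p)$ and $(y',p')$ correspond to $(u,h)$ and $(u',h')$. The differences $v=u-u'$, $g=h-h'$, $\hat z=y-y'$, $\hat r=p-p'$ satisfy
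$$\begin{aligned}\hat z_t-\operatorname{div}(u\nabla\hat z)+\overline{D_ya}\,\hat z&=\operatorname{div}(v\nabla y')-\overline{D_ha}\,g,\\-\hat r_t-\operatorname{div}(u\nabla\hat r)+D_ya(y,h)\,\hat r&=\operatorname{div}(v\nabla p')+\overline{D^2_{yy}\mathcal H}\,\hat z+\overline{D^2_{yh}\mathcal H}\,g.\end{aligned}\tag{2.4}$$
A bar denotes the mean over the segment from $(y',p',h')$ to $(y,p',h)$. If $h=h'$, we test the difference of the state equations with $p'$, and the equation for $p'$ with $\hat z$. This gives
$$\begin{aligned}\mathcal J_h(u)-\mathcal J_h(u')={}&\int_\Omega[\varphi(u,h)-\varphi(u',h)]\,dx-\int_Qv\,(\nabla y'+\nabla\hat z)\cdot\nabla p'\,dxdt\\&+\int_Q[\mathcal H(y,p',h)-\mathcal H(y',p',h)-D_y\mathcal H(y',p',h)\hat z]\,dxdt.\end{aligned}\tag{2.5}$$
In this case $\|\hat z\|_{W^2}+\|\hat r\|_{W^2}\le C\|v\|_\infty$. Hence $\mathcal J_h$ is continuously differentiable along segments in $\mathcal U$, with gradient
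$$F(u,h)=D_u\varphi(\cdot,u,h)-\int_0^T\nabla y\cdot\nabla p\,dt\in L^1(\Omega).$$

We call $u\in\mathcal U$ a *stationary point* of (P$_h$) if $(F(u,h),u'-u)\ge0$ for all $u'\in\mathcal U$. Equivalently, for any $\tau>0$,
$$u=\Pi(u-\tau F(u,h)),\tag{2.6}$$
where $\Pi$ is the pointwise projection onto $[m_1(x),m_2(x)]$. We assume:

**(A4)** Problem (P$_{h_0}$) has a stationary point $u_0\in C^\beta(\overline\Omega)$.

The subscript $0$ indicates evaluation at $(u_0,h_0)$. By Theorem 2.1(iii), $\nabla y_0$, $\nabla p_0$ and $F_0$ are Hölder continuous with exponent $\beta$.

For $v\in L^2(\Omega)$ and $g\in H$, let $(z,r)$ solve
$$\begin{aligned}z_t-\operatorname{div}(u_0\nabla z)+D_ya_0\,z&=\operatorname{div}(v\nabla y_0)-D_ha_0\,g,\\-r_t-\operatorname{div}(u_0\nabla r)+D_ya_0\,r&=\operatorname{div}(v\nabla p_0)+D^2_{yy}\mathcal H_0\,z+D^2_{yh}\mathcal H_0\,g,\end{aligned}\tag{2.7}$$
with $z=r=0$ on $\Sigma$ and $z(0)=r(T)=0$. Define linear operators $B$ and $E$ by
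$$Bv+Eg=D^2_{uu}\varphi_0\,v+D^2_{uh}\varphi_0\,g-\int_0^T(\nabla z\cdot\nabla p_0+\nabla y_0\cdot\nabla r)\,dt.\tag{2.8}$$
By Theorem 2.1, $B$ is bounded on $L^s(\Omega)$ for $2\le s\le\bar s$, and on $C^\alpha(\overline\Omega)$ for $0<\alpha\le\beta$. Also $E:H\to C^\beta(\overline\Omega)$ is bounded. If $z,z'$ correspond to $(v,0),(v',0)$, testing the equations (2.7) against each other gives
$$(Bv,v')=\int_\Omega D^2_{uu}\varphi_0\,vv'\,dx+\int_Q\big[D^2_{yy}\mathcal H_0\,zz'-(v'\nabla z+v\nabla z')\cdot\nabla p_0\big]\,dxdt.\tag{2.9}$$
Thus $B$ is self-adjoint on $L^2(\Omega)$.

We will use the interpolation inequality
$$\|f\|_\infty\le C|f|_\alpha^{1-\mu}\|f\|_2^\mu.\tag{2.10}$$
It holds on $\Omega$ with $\mu=2\alpha/(N+2\alpha)$, and on $Q$ with a smaller $\mu>0$.

**Lemma 2.2.** *Assume* (A1)–(A4). *Fix $\alpha\in(0,\beta]$ and $R>0$, and put $\mathcal U_R=\{u\in\mathcal U\mid|u-u_0|_\alpha\le R\}$. For each $\varepsilon>0$ there is $\sigma>0$ with the following property. Let $u,u'\in\mathcal U$ be within distance $\sigma$ of $u_0$ in $L^\infty(\Omega)$, and let $h,h'$ be within distance $\sigma$ of $h_0$. Put*
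$$v=u-u',\qquad g=h-h',\qquad\mathcal N=F(u,h)-F(u',h')-Bv-Eg.$$

(i) *If $u,u'\in\mathcal U_R$, then $\|\mathcal N\|_s\le\varepsilon(\|v\|_s+\|g\|)$ for $s\in[2,\bar s]$.*

(ii) *If $u'\in\mathcal U_R$ and $h=h'$, then $|(\mathcal N,v)|\le\varepsilon\|v\|_2^2$.*

(iii) *If $u\in\mathcal U_R$, then $\|F(u,h)-F_0\|_\infty\le\varepsilon$ and $|F(u,h)-F_0-B(u-u_0)|_\alpha\le\varepsilon$.* ◊

**Proof.** Here $o(1)$ refers to $\sigma\to0$, uniformly in all other quantities. First apply (2.4) with $(u',h')=(u_0,h_0)$. Theorem 2.1 shows that $y-y_0$ and $p-p_0$ are $o(1)$ in $L^\infty(Q)\cap W^2$. If $u\in\mathcal U_R$, then $|\nabla y|_\alpha+|\nabla p|_\alpha\le C$, and (2.10) gives
$$\|\nabla y-\nabla y_0\|_\infty+\|\nabla p-\nabla p_0\|_\infty=o(1).\tag{2.11}$$
This proves the first estimate in (iii).

Now let $u'\in\mathcal U_R$. All coefficients in (2.4), including $\nabla y'$ and $\nabla p'$, differ from those in (2.7) by $o(1)$ in the supremum norm. With $d=\|v\|_s+\|g\|$, Theorem 2.1(i) yields
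$$\|\hat z\|_{W^s}+\|\hat r\|_{W^s}\le Cd,\qquad\|\hat z-z\|_{W^s}+\|\hat r-r\|_{W^s}=o(1)\,d.\tag{2.12}$$
We have $\mathcal N=\mathcal N_1-\mathcal N_2-\mathcal N_3$, where
$$\begin{aligned}\mathcal N_1&=D_u\varphi(u,h)-D_u\varphi(u',h')-D^2_{uu}\varphi_0\,v-D^2_{uh}\varphi_0\,g,\\\mathcal N_2&=\int_0^T(\nabla\hat z\cdot\nabla p'-\nabla z\cdot\nabla p_0+\nabla y'\cdot\nabla\hat r-\nabla y_0\cdot\nabla r)\,dt,\\\mathcal N_3&=\int_0^T\nabla\hat z\cdot\nabla\hat r\,dt.\end{aligned}$$
The first two terms are $o(1)d$ in $L^s(\Omega)$. In case (i), so is the third, because $\|\nabla\hat r\|_\infty=o(1)$ by (2.11). In case (ii), $|(\mathcal N_3,v)|\le C\|v\|_\infty\|v\|_2^2$. This proves (i) and (ii).

Finally, let $u\in\mathcal U_R$ and $(u',h')=(u_0,h_0)$. The functions $v,\nabla\hat z,\nabla\hat r$ are bounded in $|\cdot|_\alpha$ and are $o(1)$ in $\|\cdot\|_\infty$. A product of two such functions is $o(1)$ in $|\cdot|_\alpha$. Hence $|\mathcal N_3|_\alpha=o(1)$.

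The function $\hat z-z$ solves (2.2) with coefficient $u_0$, with $\Phi=v\nabla\hat z$ and with $\|f\|_\infty=o(1)$. By Theorem 2.1(iii), it and its gradient are $o(1)$ in $|\cdot|_\alpha$. The same then follows for $\hat r-r$, so $|\mathcal N_2|_\alpha=o(1)$.

Up to a term of $C^\alpha$ norm $O(\|g\|)$, the function $\mathcal N_1$ equals
$$v\int_0^1[D^2_{uu}\varphi(u_0+\theta v,h_0)-D^2_{uu}\varphi_0]\,d\theta,$$
which is again a product of the above kind. Since $|Eg|_\alpha\le C\|g\|$, (iii) follows. □

## 3. Coercivity and the accessory problem

Define the active sets and, for $\kappa\ge0$, their strongly active parts:
$$I=\{u_0=m_1\},\quad J=\{u_0=m_2\},\quad I^\kappa=\{F_0>\kappa\}\subset I,\quad J^\kappa=\{F_0<-\kappa\}\subset J.$$
For our problem, the coercivity condition of [21, 22] reads:

**(AC)** There exist $\kappa>0$ and $\gamma\in(0,1]$ such that $(Bv,v)\ge\gamma\|v\|_2^2$ for all $v\in L^2(\Omega)$ vanishing on $I^\kappa\cup J^\kappa$.

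Conditions (A1)–(A4) and (AC) are assumed throughout Sections 3–6.

**Lemma 3.1.** *For sufficiently large $c$, put $\omega=c(|F_0|-\kappa/2)_+\in C^\beta(\overline\Omega)$ and $\widetilde Bv=Bv+\omega v$. Then*
$$(\widetilde Bv,v)\ge\tfrac\gamma2\|v\|_2^2\qquad\text{for all }v\in L^2(\Omega).\tag{3.1}$$
*Moreover, there are $\tau>0$, $k<1$ and $s_0\in(2,\bar s]$ such that*
$$\|v-\tau\widetilde Bv\|_s\le k\|v\|_s\qquad\text{for all }s\in[2,s_0],\ v\in L^s(\Omega).\tag{3.2}$$
◊

**Proof.** Write $v=v_1+v_2$, where $v_2$ is the part of $v$ on $I^\kappa\cup J^\kappa$. With the operator norm of $L^2(\Omega)$,
$$(\widetilde Bv,v)\ge\gamma\|v_1\|_2^2-2\|B\|\,\|v_1\|_2\|v_2\|_2+(c\kappa/2-\|B\|)\|v_2\|_2^2.$$
This gives (3.1) for large $c$. For $\tau=1/\|\widetilde B\|$, the self-adjoint operator $\mathrm{Id}-\tau\widetilde B$ has norm at most $1-\tau\gamma/2$ on $L^2$. It is bounded on $L^{\bar s}$, so (3.2) follows from the Riesz–Thorin theorem. □

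For $\delta\in L^2(\Omega)$ we introduce the *accessory problem*

**(QP$_\delta$)** Minimize $\frac12(\widetilde Bu,u)-(\delta,u)$ subject to $u\in\mathcal U$.

Its unique solution $u=S\delta$ is characterized by $u=\Pi(u-\tau\widetilde Bu+\tau\delta)$. Therefore, with $\ell=\tau/(1-k)$,
$$\|S\delta-S\delta'\|_s\le\ell\|\delta-\delta'\|_s,\qquad s\in[2,s_0].\tag{3.3}$$

Estimate (3.3) alone says nothing about (P$_h$), since the linearization in Lemma 2.2 requires Hölder bounds. The remaining argument has three steps:

1) We show that $S$ maps bounded subsets of $C^\alpha(\overline\Omega)$ into bounded subsets of that space, for small $\alpha>0$.
2) We solve the nonlinear optimality system by a contraction in $L^2$ on such a subset.
3) We use the gap between $L^{s_0}$ and $L^s$, $s<s_0$, to obtain B-differentiability.

## 4. Hölder continuity of the solutions to accessory problems

We begin with a pointwise consequence of coercivity. Define the symmetric matrix
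$$M(x)=(D^2_{uu}\varphi_0+\omega)(x)\,\mathrm{Id}+\frac1{u_0(x)}\int_0^T(\nabla y_0\otimes\nabla p_0+\nabla p_0\otimes\nabla y_0)(x,t)\,dt.$$

**Lemma 4.1.** *For all $x\in\overline\Omega$ and $\xi\in\mathbb R^N$, we have $M(x)\xi\cdot\xi\ge\frac\gamma2|\xi|^2$.* ◊

**Proof.** Fix a unit vector $\xi$. For $\Psi\in L^2(Q)^N$, let $z_n$ solve (2.2) with $u=u_0$, $c=D_ya_0$, $f=0$ and $\Phi=\Psi\cos(n\xi\cdot x)$. We claim that
$$z_n\to0,\qquad\nabla z_n+u_0^{-1}(\Psi\cdot\xi)\,\xi\cos(n\xi\cdot x)\to0\qquad\text{in }L^2(Q).\tag{4.1}$$
By Theorem 2.1(i) and density, it suffices to take $\Psi=u_0e\,\xi+\Psi'$, where $e$ and $\Psi'$ are smooth with compact support in $Q$, and $\Psi'\cdot\xi=0$. With $b=\operatorname{div}\Psi'$,
$$\operatorname{div}(\Psi'\cos(n\xi\cdot x))=\tfrac1n\operatorname{div}(b\,\xi\sin(n\xi\cdot x))-\tfrac1n(\xi\cdot\nabla b)\sin(n\xi\cdot x).$$
Hence $z_n+\frac1ne\sin(n\xi\cdot x)$ solves (2.2) with data of order $1/n$ in $L^2(Q)$. This proves (4.1).

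Take $\Psi=\zeta\nabla y_0$ and $v_n=\zeta\cos(n\xi\cdot x)$, where $\zeta\in C_c^\infty(\Omega)$. By (2.9) and (4.1),
$$(\widetilde Bv_n,v_n)\to\tfrac12\int_\Omega\zeta^2M\xi\cdot\xi\,dx,\qquad\|v_n\|_2^2\to\tfrac12\int_\Omega\zeta^2\,dx.$$
The assertion follows from (3.1) and the continuity of $M$. □

Next we prove a Liouville theorem for (1.1). The idea of first obtaining $H^1$ regularity from monotonicity, and then applying De Giorgi's theorem, goes back to Brezis and Evans [5].

**Lemma 4.2.** *Let $0<\lambda\le1\le\Lambda$. There is $\alpha_0=\alpha_0(N,\lambda,\Lambda)>0$ with the following property. Let $M_*$ be a constant symmetric matrix with eigenvalues in $[\lambda,\Lambda]$, and let $\eta:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. Suppose that $w\in C(\mathbb R^N)$ satisfies*
$$\operatorname{div}(M_*\nabla\eta(w))+\Delta(w-\eta(w))=0$$
*in the sense of distributions, and that $|w(x)|\le C(1+|x|)^\alpha$ with $0\le\alpha<\alpha_0$. Then $w$ is constant.* ◊

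**Proof.** Let $f_1$ and $f_2$ be difference quotients of $\eta(w)$ and $w-\eta(w)$, with the same direction and the same step in $(0,1)$. Both $\eta$ and $\mathrm{Id}-\eta$ are nondecreasing, so $f_1f_2\ge0$. Also $\operatorname{div}(M_*\nabla f_1)+\Delta f_2=0$.

Fix $\zeta\in C_c^\infty(\mathbb R^N)$. By the product rule,
$$(1-\operatorname{div}M_*\nabla)(\zeta f_1)+(1-\Delta)(\zeta f_2)$$
is a finite sum of terms $\tilde\zeta f_i$ and $\partial_j(\tilde\zeta f_i)$, with fixed $\tilde\zeta\in C_c^\infty(\mathbb R^N)$. The functions $\tilde\zeta f_i$ are bounded in $H^{-1}(\mathbb R^N)$ independently of the step. So the sum is bounded in $H^{-2}(\mathbb R^N)$. Applying $(1-\Delta)^{-1}$, we get
$$\|m(D)(\zeta f_1)+\zeta f_2\|_{L^2(\mathbb R^N)}\le C,\qquad m(\xi)=\frac{1+M_*\xi\cdot\xi}{1+|\xi|^2}\in[\lambda,\Lambda].$$
Take the scalar product with $\zeta f_1$. Since $f_1f_2\ge0$, we obtain $\lambda\|\zeta f_1\|_{L^2}\le C$, and then $\zeta f_2$ is bounded in $L^2$ as well. Thus $w\in H^1_{\rm loc}(\mathbb R^N)$.

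By the chain rule, $\nabla\eta(w)=b\nabla w$ with a measurable $b$, $0\le b\le1$. Hence
$$\operatorname{div}\big((bM_*+(1-b)\mathrm{Id})\nabla w\big)=0,$$
and the coefficient matrix has eigenvalues in $[\lambda,\Lambda]$. De Giorgi's theorem [12, Theorem 8.22] provides $\alpha_0(N,\lambda,\Lambda)>0$ such that
$$\operatorname*{osc}_{|x|<\rho}w\le C(\rho/\rho')^{\alpha_0}\sup_{|x|<\rho'}|w|\qquad\text{for }\rho<\rho'.$$
Let $\rho'\to\infty$. □

From now on, $\lambda=\gamma/2$, $\Lambda=\max\{1,\sup|M|\}$, and $\alpha$ is fixed with
$$0<\alpha<\min\{\alpha_0,\beta\}.$$
For $\theta\in[0,1]$ put $B_\theta=(1-\theta)\mathrm{Id}+\theta\widetilde B$. Let $S_\theta$ be the solution map of (QP$_\delta$) with $B_\theta$ in place of $\widetilde B$. By (3.1), it is Lipschitz continuous on $L^2(\Omega)$ with constant $2/\gamma$.

**Proposition 4.3.** *There is $C_*$ such that $|S_\theta\delta|_\alpha\le C_*(1+|\delta|_\alpha)$ whenever $\theta\in[0,1]$ and both $\delta$ and $S_\theta\delta$ belong to $C^\alpha(\overline\Omega)$.* ◊

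**Proof.** Suppose not. Since $\mathcal U$ is bounded in $L^\infty$, there are $u_n=S_{\theta_n}\delta_n$ with
$$n(1+|\delta_n|_\alpha)\le L_n:=[u_n]_\alpha<\infty.$$
Put
$$v_n=u_n/L_n,\qquad w_n=v_n-B_{\theta_n}v_n+\delta_n/L_n.$$
By optimality, $v_n(x)$ is the projection of $w_n(x)$ onto $[m_1(x)/L_n,m_2(x)/L_n]$. Let $(z_n,r_n)$ solve (2.7) for $(v_n,0)$. We have $[v_n]_\alpha=1$ and $\|v_n\|_\infty\to0$. By Theorem 2.1(iii), the functions $w_n,z_n,r_n,\nabla z_n,\nabla r_n$ are bounded in $|\cdot|_\alpha$.

*Step 1: rescaling.* Choose $x_n\ne x_n'$ such that
$$|v_n(x_n)-v_n(x_n')|\ge\tfrac12\rho_n^\alpha,\qquad\rho_n=|x_n-x_n'|.\tag{4.2}$$
Then $\rho_n\to0$. Passing to a subsequence, we may assume that $x_n\to x_*$, that $\theta_n\to\theta$, and that one of two cases occurs.

(a) $\operatorname{dist}(x_n,\Gamma)/\rho_n\to\infty$. We put $c_n=x_n$.

(b) These quotients are bounded. We let $c_n$ be a point of $\Gamma$ nearest to $x_n$.

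The domains $(\Omega-c_n)/\rho_n$ converge locally to a domain $\Omega_*$. In case (a), $\Omega_*=\mathbb R^N$. In case (b), after a rotation, $\Omega_*=\{x_N>0\}$, and the boundaries converge too. Define
$$\mathcal R_nf(x)=\rho_n^{-\alpha}\big(f(c_n+\rho_nx)-f(c_n)\big).$$
If $|f_n|_\alpha$ is bounded, extend $\mathcal R_nf_n$ to $\mathbb R^N$ with bounded Hölder seminorms. A subsequence converges locally uniformly. On $\overline{\Omega_*}$ the limit $f_*$ does not depend on the extension, and $|f_*(x)|\le C|x|^\alpha$. We write $f_n\rightsquigarrow f_*$.

For $b\in C^\beta(\overline\Omega)$ we have
$$\mathcal R_n(bf_n)=b(c_n+\rho_n\,\cdot)\,\mathcal R_nf_n+f_n(c_n)\,\mathcal R_nb,\qquad|\mathcal R_nb(x)|\le[b]_\beta\,\rho_n^{\beta-\alpha}|x|^\beta.\tag{4.3}$$
Thus $f_n\rightsquigarrow f_*$ implies $bf_n\rightsquigarrow b(x_*)f_*$.

Along a subsequence, $v_n\rightsquigarrow v_*$ and $w_n\rightsquigarrow w_*$. The rescaled images of $x_n$ and $x_n'$ remain bounded. By (4.2), $v_*$ is therefore not constant.

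*Step 2: the constraints.* Let $\Pi_n$ be the projection of $\mathbb R$ onto $[m_1(c_n)/L_n,m_2(c_n)/L_n]$, and put
$$\eta_n(\varsigma)=\rho_n^{-\alpha}\big[\Pi_n(w_n(c_n)+\rho_n^\alpha\varsigma)-\Pi_n(w_n(c_n))\big].$$
These functions are nondecreasing and 1-Lipschitz, and they vanish at $0$. A subsequence converges locally uniformly to a function $\eta$ with the same properties. Moreover,
$$|\mathcal R_nv_n(x)-\eta_n(\mathcal R_nw_n(x))|\le L_n^{-1}([m_1]_\alpha+[m_2]_\alpha)|x|^\alpha.$$
Hence $v_*=\eta(w_*)$.

*Step 3: the equations.* Since $L^1(0,T)$ is separable, a diagonal argument gives one subsequence along which
$$\int_0^T\chi\nabla z_n\,dt\rightsquigarrow Z^\chi,\qquad\int_0^T\chi\nabla r_n\,dt\rightsquigarrow\widetilde Z^\chi\qquad\text{for all }\chi\in L^1(0,T).$$
The limits are linear in $\chi$ and bounded by $C\|\chi\|_{L^1}|x|^\alpha$. They are curl free in $\Omega_*$, being limits of gradients.

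Let $\chi\in C_c^\infty(0,T)$. Because $u_0$ and $v_n$ do not depend on $t$, (2.7) gives
$$\operatorname{div}\Big(u_0\int_0^T\chi\nabla z_n\,dt+v_n\int_0^T\chi\nabla y_0\,dt\Big)=\int_0^T(\chi D_ya_0-\chi')z_n\,dt.$$
The right-hand side is bounded. So the rescaled vector field has divergence $O(\rho_n^{1-\alpha})$. The equation for $r_n$ is treated in the same way. In the limit we obtain, in $\Omega_*$,
$$\begin{aligned}\operatorname{div}\Big(u_0(x_*)Z^\chi+v_*\int_0^T\chi\nabla y_0(x_*,t)\,dt\Big)&=0,\\\operatorname{div}\Big(u_0(x_*)\widetilde Z^\chi+v_*\int_0^T\chi\nabla p_0(x_*,t)\,dt\Big)&=0.\end{aligned}\tag{4.4}$$
By density, (4.4) holds for every $\chi\in L^1(0,T)$.

Put $\chi_j=\partial_jp_0(x_*,\cdot)$ and $\tilde\chi_j=\partial_jy_0(x_*,\cdot)$. Apply (4.3), uniformly in $t$, to the products in (2.8). Since $|\delta_n|_\alpha/L_n\to0$, the definition of $w_n$ yields
$$v_*-w_*=\big[1-\theta+\theta(D^2_{uu}\varphi_0+\omega)(x_*)\big]v_*-\theta\sum_{j=1}^N\big(Z_j^{\chi_j}+\widetilde Z_j^{\tilde\chi_j}\big).\tag{4.5}$$

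*Step 4: the boundary.* Consider case (b). Let $P$ be a Lipschitz matrix field on $\overline\Omega$ which equals the tangential projector on $\Gamma$. The Dirichlet condition gives $P\nabla z_n=P\nabla r_n=0$ on $\Sigma$. Since $c_n\in\Gamma$, (4.3) shows that the first $N-1$ components of $Z^\chi$ and $\widetilde Z^\chi$ vanish on $\{x_N=0\}$. Extend these components oddly in $x_N$. Extend the last components, $v_*$ and $w_*$ evenly. All these extensions are continuous.

The vectors $\nabla y_0(x_*,t)$ and $\nabla p_0(x_*,t)$ are parallel to the $x_N$-axis, again by the Dirichlet condition. Consequently the extended fields satisfy (4.4) in the lower half-space, and they are curl free there. By continuity, these first order equations hold in the sense of distributions on $\mathbb R^N$. Also $\chi_j=\tilde\chi_j=0$ for $j<N$. So (4.5) contains only even functions, and it holds on $\mathbb R^N$.

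*Step 5: conclusion.* In both cases we may now work on $\mathbb R^N$. A curl free field satisfies $\Delta Z_j=\partial_j\operatorname{div}Z$. By (4.4),
$$\Delta Z_j^{\chi_j}=-\frac1{u_0(x_*)}\sum_{i=1}^N\Big(\int_0^T\partial_jp_0\,\partial_iy_0\,dt\Big)(x_*)\ \partial_i\partial_jv_*.$$
The same formula holds for $\widetilde Z_j^{\tilde\chi_j}$, with $y_0$ and $p_0$ interchanged. Applying $\Delta$ to (4.5), we find
$$\operatorname{div}(M_*\nabla v_*)+\Delta(w_*-v_*)=0,\qquad M_*=(1-\theta)\mathrm{Id}+\theta M(x_*).$$
Recall that $v_*=\eta(w_*)$ and $|w_*(x)|\le C|x|^\alpha$. By Lemmas 4.1 and 4.2, $w_*$ is constant. Then $v_*$ is constant, contrary to Step 1. □

**Theorem 4.4.** *For every $\delta\in C^\alpha(\overline\Omega)$, the solution of* (QP$_\delta$) *belongs to $C^\alpha(\overline\Omega)$, and*
$$|S\delta|_\alpha\le C_*(1+|\delta|_\alpha).$$
◊

**Proof.** The map $S_0=\Pi$ preserves $C^\alpha(\overline\Omega)$. Suppose that $S_\theta$ does. Let $K\ge1$ bound the norms of $\widetilde B-\mathrm{Id}$ on $L^2$ and on $C^\alpha$, and let $\theta'\in[\theta,1]$ satisfy
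$$(\theta'-\theta)K\max\{C_*,2/\gamma\}\le\tfrac12.$$
Then $S_{\theta'}\delta$ is the fixed point of
$$u\mapsto S_\theta\big(\delta-(\theta'-\theta)(\widetilde Bu-u)\big),$$
which is a contraction of $\mathcal U$ in $L^2$. By Proposition 4.3, this map preserves the set $\{u\in\mathcal U\mid|u|_\alpha\le2C_*(1+|\delta|_\alpha)\}$. That set contains $S_\theta\delta$ and is closed in $L^2$, so it contains the fixed point. Thus $S_{\theta'}$ preserves $C^\alpha(\overline\Omega)$. After finitely many steps we reach $S_1=S$, and Proposition 4.3 gives the estimate. □

## 5. Existence and differentiability of local solutions to nonlinear problems

Let $\mathcal C$ be the cone of those $v\in L^2(\Omega)$ for which
$$v=0\ \text{ on }I^0\cup J^0,\qquad v\ge0\ \text{ on }I\setminus I^0,\qquad v\le0\ \text{ on }J\setminus J^0.$$
For $g\in H$ consider the linear-quadratic problem

**(L$_g$)** Minimize $\mathcal K_g(v)=\frac12(Bv,v)+(Eg,v)$ subject to $v\in\mathcal C$.

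By (AC) it has a unique solution $v_g$, which is positively homogeneous in $g$. Let $(z_g,r_g)$ solve (2.7) for $(v_g,g)$. We can now state the principal result.

**Theorem 5.1.** *Assume* (A1)–(A4) *and* (AC). *There are $\alpha\in(0,\beta)$, $s_0>2$ and $\sigma_1,\sigma_2,C>0$ such that the following holds on $G_0=\{h\mid\|h-h_0\|<\sigma_1\}$.*

(i) *Problem* (P$_h$) *has exactly one stationary point $u_h$ in $\mathcal V=\{u\in\mathcal U\mid\|u-u_0\|_\infty\le\sigma_2\}$. It satisfies $|u_h|_\alpha\le C$ and $\|u_h-u_0\|_\infty\le\sigma_2/2$. It is a local solution, with*
$$\mathcal J_h(u)\ge\mathcal J_h(u_h)+\tfrac\gamma8\|u-u_h\|_2^2\qquad\text{for all }u\in\mathcal V.\tag{5.1}$$

(ii) *If $y_h,p_h$ are the associated state and adjoint state, then*
$$\|u_h-u_{h'}\|_{s_0}+\|y_h-y_{h'}\|_{W^{s_0}}+\|p_h-p_{h'}\|_{W^{s_0}}\le C\|h-h'\|,$$
$$\|u_h-u_{h'}\|_\infty\le C\|h-h'\|^{2\alpha/(N+2\alpha)}.$$

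(iii) *For $s\in[2,s_0)$, the map*
$$h\mapsto(y_h,u_h,p_h)\in W^s\times L^s(\Omega)\times W^s\tag{5.2}$$
*is B-differentiable on $G_0$. Its B-differential at $h_0$ in the direction $g$ is $(z_g,v_g,r_g)$.* ◊

**Proof.** *Existence and stability.* Put
$$\delta(u,h)=Bu+\omega u_0-F(u,h),\qquad\delta_0=\delta(u_0,h_0)\in C^\beta(\overline\Omega).$$
The equation $u=S\delta(u,h)$ is the stationarity condition with $F(u,h)$ replaced by $F(u,h)+\omega(u-u_0)$. In particular, $u_0=S\delta_0$.

Apply Lemma 2.2 with
$$R=C_*(2+|\delta_0|_\alpha)+|u_0|_\alpha,\qquad\varepsilon=\min\{1/(2\ell),\,\kappa/4,\,\gamma/4\}.$$
Let $\sigma_2$ be the resulting $\sigma$, decreased so that $8\sigma_2\|\omega\|_\infty\le\kappa$. By (2.10) there is $\varrho>0$ such that every element of
$$\mathcal X=\{u\in\mathcal U_R\mid\|u-u_0\|_2\le\varrho\}$$
satisfies $\|u-u_0\|_\infty\le\sigma_2/2$. The set $\mathcal X$ is complete in the metric of $L^2$.

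Let $u,u'\in\mathcal X$, and let $h,h'$ be within distance $\sigma_2$ of $h_0$. Lemma 2.2(iii) gives $|\delta(u,h)-\delta_0|_\alpha\le1$. Hence $S\delta(u,h)\in\mathcal U_R$ by Theorem 4.4. Lemma 2.2(i) and (3.3) give
$$\|S\delta(u,h)-S\delta(u',h')\|_s\le\tfrac12\|u-u'\|_s+C\|h-h'\|,\qquad s\in[2,s_0].\tag{5.3}$$
Choose $\sigma_1\le\sigma_2$ with $C\sigma_1\le\varrho/2$. For $h\in G_0$, the map $u\mapsto S\delta(u,h)$ is then a contraction of $\mathcal X$ into itself. Denote its fixed point by $u_h$. The estimates in (ii) follow from (5.3), (2.12) and (2.10).

Write $F_h=F(u_h,h)$, so that $\|F_h-F_0\|_\infty\le\kappa/4$. Where $F_0>\kappa/2$, we have $u_0=m_1$ and $F_h+\omega(u_h-u_0)>0$. This forces $u_h=m_1$. Similarly, $u_h=m_2=u_0$ where $F_0<-\kappa/2$. Therefore
$$\omega(u_h-u_0)=0,\tag{5.4}$$
and $u_h$ is a stationary point of (P$_h$).

*Uniqueness and optimality.* Let $u\in\mathcal V$ be arbitrary, not necessarily continuous, and put $v=u-u_h$. By stationarity, $F_hv=|F_h||v|$. Where $\omega>0$, we have $|F_h|\ge\kappa/4\ge\omega|v|$. Thus $F_hv\ge\omega v^2$ almost everywhere. Lemma 2.2(ii) and (3.1) give
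$$(F(u,h),v)\ge(\widetilde Bv,v)-\varepsilon\|v\|_2^2\ge\tfrac\gamma4\|v\|_2^2.\tag{5.5}$$
If $u$ is stationary, the left-hand side is nonpositive, so $u=u_h$. Applying (5.5) to $u_h+\theta v$, dividing by $\theta$ and integrating over $(0,1)$, we obtain (5.1).

*Differentiability.* We use the differentiability of pointwise projections with a norm gap (cf. [14, 21]). Let $\Pi_{\mathcal C}$ be the pointwise projection onto $\mathcal C$. Since $\omega v=0$ for $v\in\mathcal C$, the solution of (L$_g$) is characterized by
$$v_g=\Pi_{\mathcal C}(v_g-\tau\widetilde Bv_g-\tau Eg).\tag{5.6}$$
By (3.2), this equation is solvable in $L^{s_0}(\Omega)$. Hence $v_g\in L^{s_0}(\Omega)$.

Let $h=h_0+g$, $v=u_h-u_0$ and $w_0=u_0-\tau F_0$. By (2.6),
$$v=\Pi(w_0+w)-\Pi w_0,\qquad w=v-\tau(F_h-F_0).$$
Lemma 2.2(i), part (ii) of the theorem and (5.4) imply
$$w=v-\tau\widetilde Bv-\tau Eg+o(\|g\|)\ \text{ in }L^{s_0},\qquad\|w\|_{s_0}\le C\|g\|.\tag{5.7}$$
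Let $d(x)>0$ be the distance from $w_0(x)$ to the set $\{m_1(x),m_2(x)\}\setminus\{w_0(x)\}$. Where $|w|<d$, we have $v=\Pi_{\mathcal C}w$. Elsewhere, $|v-\Pi_{\mathcal C}w|\le2|w|$. For every $\epsilon>0$,
$$\operatorname{meas}\{|w|\ge d\}\le\operatorname{meas}\{d\le\epsilon\}+\epsilon^{-2}\|w\|_2^2,$$
so this measure tends to zero with $\|g\|$. For $s<s_0$, Hölder's inequality gives
$$\|v-\Pi_{\mathcal C}w\|_s\le2\|w\|_{s_0}\big(\operatorname{meas}\{|w|\ge d\}\big)^{1/s-1/s_0}=o(\|g\|).$$
Together with (5.6), (5.7) and (3.2), this yields
$$\|v-v_g\|_s\le k\|v-v_g\|_s+o(\|g\|).$$
Hence $\|v-v_g\|_s=o(\|g\|)$. The expansions of $y_h$ and $p_h$ follow from (2.12) and Theorem 2.1(i).

Finally, let $B^h$ be the operator (2.8) formed at $(u_h,h)$. By (2.11) and Theorem 2.1(i), $B^h\to B$ in the operator norm of $L^s$ as $h\to h_0$, uniformly for $s\in[2,s_0]$. After decreasing $\sigma_1$, (3.1) and (3.2) hold for $B^h+\omega$ with $\gamma/4$ in place of $\gamma/2$ and $(1+k)/2$ in place of $k$. Moreover, $F_h\ne0$ where $\omega>0$, and Lemma 2.2 holds at $(u_h,h)$ with $\alpha$ in place of $\beta$. The preceding argument therefore applies at every $h\in G_0$. □

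If $\mathcal C$ is a subspace, then $v_g$ is linear and continuous in $g$. This gives:

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, if $I\setminus I^0$ and $J\setminus J^0$ have measure zero, then (5.2) is Fréchet differentiable at $h_0$.* ◊

The gain obtained by adjusting the control to the parameter has a uniform second order expansion.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, for $h=h_0+g$,*
$$\mathcal J_h(u_h)=\mathcal J_h(u_0)+\mathcal K_g(v_g)+o(\|g\|^2).$$
◊

**Proof.** Put $v=u_h-u_0$. By Lemma 2.2(i),
$$\mathcal J_h(u_h)-\mathcal J_h(u_0)=\int_0^1(F(u_0+\theta v,h),v)\,d\theta=(F_0,v)+\mathcal K_g(v)+o(\|g\|^2).$$
Stationarity of $u_0$ and $u_h$ gives $0\le F_0v\le(F_0-F_h)v$ pointwise. Since $v_g=0$ where $F_0\ne0$,
$$0\le(F_0,v)\le\|F_0-F_h\|_2\|v-v_g\|_2=o(\|g\|^2).$$
Also $\mathcal K_g(v)=\mathcal K_g(v_g)+o(\|g\|^2)$. □

## 6. Existence of global solutions

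Theorem 5.1 compares $u_h$ only with uniformly close controls. It does not exclude that fine mixtures of distant values have a lower cost, nor that (P$_h$) has no global solution. We now rule this out, under an assumption on the reference problem alone:

**(AG)** There is $\gamma_1>0$ such that $\mathcal J_{h_0}(u)\ge\mathcal J_{h_0}(u_0)+\gamma_1\|u-u_0\|_2^2$ for all $u\in\mathcal U$.

**Theorem 6.1.** *Assume* (A1)–(A4), (AC) *and* (AG). *There is $\gamma_2>0$ such that, for all $h$ sufficiently close to $h_0$,*
$$\mathcal J_h(u)\ge\mathcal J_h(u_h)+\gamma_2\|u-u_h\|_2^2\qquad\text{for all }u\in\mathcal U.$$
*Thus $u_h$ is the unique global solution of* (P$_h$), *and every minimizing sequence converges to it in $L^2(\Omega)$.* ◊

The proof splits a variation into a part of small amplitude and a part of small support. This device is familiar from the theory of strong local minima [3, 13].

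**Proof.** For $u\in\mathcal U$, let $Z_uv$ solve (2.2) with $c=D_ya_0$, $f=0$ and $\Phi=v\nabla y_0$. Put
$$b_u(v,v')=\int_Q\big(\tfrac12D^2_{yy}\mathcal H_0\,Z_uv\,Z_uv'-v'\,\nabla Z_uv\cdot\nabla p_0\big)\,dxdt,$$
$$e_h(x,u)=\varphi(x,u,h)-\varphi(x,u_h(x),h)-(u-u_h(x))\int_0^T\nabla y_h\cdot\nabla p_h\,dt.$$
By Theorem 2.1(i), the forms $b_u$ are uniformly bounded on $L^2\times L^2$, on $L^{\bar s}\times L^{\bar s'}$ and on $L^{\bar s'}\times L^{\bar s}$.

Use (2.4) with $u'=u_h$ and $h'=h$, and let $h\to h_0$ and $\|v\|_2\to0$. Since $v$ is bounded, Theorem 2.1(ii) gives $\|\hat z\|_\infty\to0$. Together with (2.11), this implies $\|\hat z-Z_uv\|_{W^2}=o(\|v\|_2)$. So (2.5) becomes
$$\mathcal J_h(u)-\mathcal J_h(u_h)=\int_\Omega e_h(x,u)\,dx+b_u(v,v)+o(\|v\|_2^2),\qquad v=u-u_h.\tag{6.1}$$

Suppose that the theorem is false. Then there are sequences $h\to h_0$ and $u\in\mathcal U$, whose index we suppress, such that
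$$\mathcal J_h(u)-\mathcal J_h(u_h)\le o(\rho^2),\qquad v=u-u_h,\quad\rho=\|v\|_2>0.\tag{6.2}$$
We have $\mathcal J_h(u_h)\le\mathcal J_h(u_0)$, and $|\mathcal J_h-\mathcal J_{h_0}|\le C\|h-h_0\|$ on $\mathcal U$. Hence (AG) implies $\rho\to0$.

*Choice of a threshold.* Put
$$\epsilon=\|u_h-u_0\|_\infty+\sup|e_h-e_{h_0}|,$$
where the supremum is over all $x$ and all admissible control values. Then $\epsilon\to0$. Choose integers $n\to\infty$ so slowly that $\epsilon\,n^{2n}\to0$. The sets $\{n^{-j-1}<|v|\le n^{-j}\}$, $1\le j\le n$, are disjoint. On one of them, the integral of $v^2$ is at most $\rho^2/n$. For that $j$, define
$$\vartheta=n^{-j},\quad A=\{|v|>\vartheta\},\quad v''=v\mathbf 1_A,\quad v'=v-v'',\quad v^\circ=v\mathbf 1_{\{|v|\le\vartheta/n\}}.$$
Then
$$\vartheta\to0,\qquad\epsilon/\vartheta^2\to0,\qquad\operatorname{meas}A\le\rho^2/\vartheta^2,\qquad\|v'-v^\circ\|_2=o(\rho).$$
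With $\mu=1-2/\bar s$, we also have $\|v^\circ\|_{\bar s}\le(\vartheta/n)^\mu\rho^{1-\mu}$. Consequently
$$(\operatorname{meas}A)^{\mu/2}\|v^\circ\|_{\bar s}\le n^{-\mu}\rho=o(\rho).\tag{6.3}$$

*Splitting of the cost.* Let $u'=u_h+v'$. Let $u''$ equal $u$ on $A$ and $u_0$ elsewhere. Both controls belong to $\mathcal U$, and $u'\in\mathcal V$ eventually.

Since $\|v''\|_{\bar s'}\le(\operatorname{meas}A)^{\mu/2}\rho$, estimate (6.3) shows that $b_u(v^\circ,v'')$ and $b_u(v'',v^\circ)$ are $o(\rho^2)$.

The function $(Z_u-Z_{u'})v^\circ$ solves (2.2) with $f=0$ and $\Phi=v''\nabla Z_{u'}v^\circ$. The factor $v''$ is bounded and vanishes outside $A$. By Hölder's inequality, Theorem 2.1(i) and (6.3), $\|\Phi\|_2=o(\rho)$. Therefore $b_u(v^\circ,v^\circ)=b_{u'}(v',v')+o(\rho^2)$.

Finally, $\|u-u''\|_\infty\le\vartheta+\epsilon\to0$, so $b_u-b_{u''}\to0$ in norm on $L^2\times L^2$. Also $\|u''-u_0-v''\|_2\le\epsilon\rho/\vartheta=o(\rho)$. Altogether,
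$$b_u(v,v)=b_{u'}(v',v')+b_{u''}(u''-u_0,u''-u_0)+o(\rho^2).$$
Moreover,
$$\Big|\int_\Omega[e_h(x,u)-e_h(x,u')-e_{h_0}(x,u'')]\,dx\Big|\le\epsilon\operatorname{meas}A=o(\rho^2).$$
Apply (6.1) to $(u,h)$, $(u',h)$ and $(u'',h_0)$, and then use (5.1) and (AG):
$$\begin{aligned}\mathcal J_h(u)-\mathcal J_h(u_h)&=[\mathcal J_h(u')-\mathcal J_h(u_h)]+[\mathcal J_{h_0}(u'')-\mathcal J_{h_0}(u_0)]+o(\rho^2)\\&\ge\tfrac\gamma8\|v'\|_2^2+\gamma_1\|v''\|_2^2+o(\rho^2).\end{aligned}$$
Since $\|v'\|_2^2+\|v''\|_2^2=\rho^2$, this contradicts (6.2). □

## 7. Sharpness of the results

First we show that (AC) cannot be weakened if all small Hölder continuous linear perturbations of the cost are admitted. As in the necessity part of [22], the perturbation is used to release the weakly active constraints.

**Proposition 7.1.** *Assume* (A1)–(A4), *and let $0<\beta'<\beta$. Then* (AC) *is equivalent to the existence of $c,\sigma,\sigma'>0$ with the following property. If $|\xi|_{\beta'}\le\sigma'$, and $u'$ is a stationary point of $\mathcal J^\xi=\mathcal J_{h_0}+(\xi,\cdot)$ on $\mathcal U$ with $\|u'-u_0\|_\infty\le\sigma$, then*
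$$\mathcal J^\xi(u)\ge\mathcal J^\xi(u')+c\|u-u'\|_2^2\qquad\text{for all }u\in\mathcal U\text{ with }\|u-u_0\|_\infty\le\sigma.$$
◊

**Proof.** If (AC) holds, apply Theorem 5.1 with $H=C^{\beta'}(\overline\Omega)$ and with $\beta'$ in place of $\beta$.

Conversely, for $0<\kappa<1/2$ put $O=\{x\in\Omega\mid|F_0|<2\kappa\}$ and
$$u'=u_0+(2\kappa-|F_0|)_+\big(\tfrac12(m_1+m_2)-u_0\big),\qquad\xi=(|F_0|-2\kappa)_+\operatorname{sign}F_0-F(u',h_0).$$
Then $u'$ is stationary for $\mathcal J^\xi$. On the open set $O$ we have $m_1<u'<m_2$ and $F(u',h_0)+\xi=0$. As $\kappa\to0$, the functions $u'-u_0$ and $\xi$ stay bounded in $C^\beta$ and tend to zero uniformly, by Lemma 2.2(iii) with $\alpha=\beta$. Hence $|\xi|_{\beta'}\to0$.

For small $\kappa$ and uniformly small $v\in C_c^\infty(O)$, Lemma 2.2(ii) with $\varepsilon=c$ gives
$$c\|v\|_2^2\le\int_0^1\big(F(u'+\theta v,h_0)-F(u',h_0),v\big)\,d\theta\le\tfrac12(Bv,v)+\tfrac c2\|v\|_2^2.$$
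By homogeneity and density, $(Bv,v)\ge c\|v\|_2^2$ for all $v\in L^2(\Omega)$ vanishing outside $O$. This implies (AC). □

Next we show that the exponent $s_0$ in Theorem 5.1 has to depend on the problem. The construction adapts the singularity at intersecting interfaces studied by Kellogg [16].

**Proposition 7.2.** *For each $s\in(2,\infty]$ there is a problem with $N=2$, $H=\mathbb R$ and $h_0=0$ which satisfies* (A1)–(A4), (AC), (AG) *and the hypothesis of Corollary 5.2, and for which*
$$\|u_h-u_0\|_s/|h|\to\infty\qquad\text{as }h\to0.$$
◊

**Proof.** *The problem.* Let $\Omega$ be the unit disc. Choose $\chi\in C_c^\infty(0,T)$ with $\int_0^T\chi^2dt=\frac12$, and $Y\in C_c^\infty(\Omega)$ with $Y=x_1$ for $|x|\le\frac12$. Put $y_0=\chi(t)Y(x)$. For $\nu>0$ and $d\in C^\beta(\overline\Omega)$, to be chosen below, set
$$a=-(y_0)_t+\Delta y_0,\qquad\psi=-((y_0)_t+\Delta y_0)\,y,\qquad m_1=1-\tfrac12(x_1^2-x_2^2)_+,\qquad m_2=2,$$
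$$\varphi=\tfrac\nu2(u-1)^2+\big[\tfrac12|\nabla Y|^2+(x_2^2-x_1^2)_++h\,d\big]u.$$
For $u_0\equiv1$, the state and the adjoint state both equal $y_0$, and $F_0=(x_2^2-x_1^2)_+$. Thus $u_0$ is stationary. The set $J$ is empty, $I\setminus I^0$ consists of the two diagonals, and $\mathcal C$ is the space of functions vanishing outside $O=\{|x_1|>|x_2|\}$.

Test the first equation of (2.7) with $z$, and the first equation of (2.4) with $\hat z$, taking $g=0$ and $u'=u_0$. We find
$$-\int_Qv\nabla z\cdot\nabla y_0\,dxdt\ge0,\qquad-\int_Qv\nabla\hat z\cdot\nabla y_0\,dxdt\ge0.$$
By (2.9) and (2.5), conditions (AC) and (AG) hold for every $\nu>0$. Here $Eg=g\,d$, and $B$ does not depend on $d$. The derivative of $u_h$ at $0$ is therefore the unique $v\in\mathcal C$ with
$$Bv+d=0\quad\text{in }O\cap\Omega.\tag{7.1}$$

*A singular function.* Let $K=(1+\nu)/\nu$ and $\theta=\arctan\sqrt K\in(\pi/4,\pi/2)$. The equation
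$$\sqrt K\,\tan(\mu\theta)\tan(\mu\pi/4)=1\tag{7.2}$$
has a root $\mu\in(0,1)$, and $\mu\le\frac4\pi K^{-1/4}$. Choose $\nu$ so small that $2/(1-\mu)\le s$. Define
$$q(x)=\begin{cases}\operatorname{Re}\,(|x_1|/\sqrt K+ix_2)^{1+\mu}&\text{if }|x_1|>|x_2|,\\-c\operatorname{Re}\,(|x_2|+ix_1)^{1+\mu}&\text{if }|x_1|\le|x_2|.\end{cases}$$
For $c>0$, the gradients of the two expressions at $(1,1)$ are positive multiples of
$$(K^{-1/2}\cos\mu\theta,\,-\sin\mu\theta)\qquad\text{and}\qquad(\sin(\mu\pi/4),\,-\cos(\mu\pi/4)).$$
By (7.2), they coincide for a suitable $c$. Homogeneity, Euler's identity and symmetry then give $q\in C^1(\mathbb R^2)\cap H^2_{\rm loc}(\mathbb R^2)$, with $\nabla q$ locally Lipschitz away from the origin.

Outside $O$ we have $\Delta q=0$. In $O$ we have $K\partial_1^2q+\partial_2^2q=0$, and $\Delta q=(1-K)\partial_1^2q$ is a nonzero function, homogeneous of degree $\mu-1$. Let $\zeta$ be smooth, supported in $\{|x|<\frac12\}$ and equal to $1$ near the origin. Then
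$$v:=\zeta\Delta q\in\mathcal C\setminus L^s(\Omega).$$

*Choice of $d$.* The function $v$ differs from $\Delta(\zeta q)$ by a Lipschitz function, whose image under $B$ lies in $C^\beta(\overline\Omega)$. For the datum $(\Delta(\zeta q),0)$, each of the two solutions of (2.7) equals $-\chi\,\partial_1(\zeta q)$ plus the solution of a forward or backward heat equation with the bounded right-hand side $\pm\chi'\partial_1(\zeta q)$. By Theorem 2.1(iii) and (2.8),
$$Bv-\nu(K\partial_1^2+\partial_2^2)(\zeta q)\in C^\beta(\overline\Omega).$$
In $O$, the expression $(K\partial_1^2+\partial_2^2)(\zeta q)$ reduces to the terms containing derivatives of $\zeta$. These terms are Lipschitz continuous on $\overline\Omega$. Hence (7.1) holds for some $d\in C^\beta(\overline\Omega)$.

For this $d$, Theorem 5.1 and Corollary 5.2 give $(u_h-u_0)/h\to v$ in $L^2(\Omega)$. Since $v\notin L^s(\Omega)$, no sequence of these quotients with $h\to0$ is bounded in $L^s(\Omega)$. □
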